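# The longest lifetime of cooperation between safe players with finite memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an iterated game of two players. Player $i$ cooperates with a probability, at most $q<1$, that is an arbitrary function of the opponent's last $l_i$ moves. Both rules must be safe: in the long run they return at most $b$ cooperative moves for each one received. For $b>1$ we prove that the mean lifetime of cooperation is $O(e^{\theta\ell}/\ell)$, where $\ell=l_1+l_2$ and $\theta$ solves an explicit equation. If $b/q$ is an integer and both memories exceed a constant times $\ln\ell$, this bound is attained up to a constant factor by a rule that repays every cooperation as late as possible. For other values of $b/q$, the exponent $\theta$ is attained as both memories tend to infinity. For long equal memories, rules that only count cooperative moves have a strictly smaller exponent, and the optimal lifetime exceeds the square of the lifetime in the model of Lipowski, Gontarek and Ausloos.

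## I. Introduction

Reciprocity is the standard explanation of cooperation in the iterated Prisoner's Dilemma [1]. A reciprocating player faces two risks. If it is generous, a defector can live at its expense. If it is strict, a few accidental defections may end cooperation for good. Memory reduces this conflict, and it is natural to ask by how much.

Lipowski, Gontarek and Ausloos [2] studied a simple model of this situation. A player stores the last $l$ moves of its opponent, each being cooperation (C) or defection (D). If $n$ of them are C, it cooperates with probability
$$1-e^{-bn/l}. \tag{1}$$
Mutual defection is then absorbing. Using approximations and simulations, they found a transition at $b=1$ in the limit $l\to\infty$, which moves to a larger $b$ when one of the memories is short. They also suggested that rules sensitive to trends in the memory might be more efficient than (1), and left this possibility open.

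The closest later work is that of Glynatsi, Nowak and Hilbe [3]. They characterised the fully cooperative equilibria among general rules of length two and three, and among counting rules of any length. In their evolutionary simulations, longer memory helped only the rules that use the order of moves. The conflict between cooperation and a guaranteed payoff was studied by Roman et al. [4], and the exchange of favours for tokens by Möbius [5] and by Olszewski and Safronov [6]. Those strategies keep a running balance, which a player who sees only a window of the opponent's moves cannot store. We know of no earlier sharp bound on the lifetime of cooperation over all rules of a given length.

In the present paper we give such a bound. We keep two features of (1): the cooperation probability stays below some $q<1$, and each C received is repaid by at most $b$ C's. Otherwise the rules are arbitrary. We bound the lifetime for every such pair and construct rules that match the bound, under the conditions stated in Theorem 1. The optimal rules do use a trend: they read the memory from its oldest end.

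## II. A model with arbitrary safe rules

Write $X^i_t=1$ if player $i\in\{1,2\}$ plays C in round $t$, and $X^i_t=0$ otherwise. The opponent of $i$ is always denoted by $j$. Fix $0<q<1$ and put $\varepsilon=1-q$. A *rule* of length $l$ is any function $\phi:\{0,1\}^l\to[0,q]$. Given the past, the players move independently, with
$$P(X^i_t=1\mid\text{past})=\phi_i(X^j_{t-l_i},\dots,X^j_{t-1})=:q\,a^i_t .$$
One may think that the player attempts C with probability $a^i_t$, and that an attempt fails with probability $\varepsilon$.

A rule is *$b$-safe* if, along every periodic sequence of the opponent's moves, the mean of $\phi$ is at most $b$ times the frequency of C. Such a rule vanishes on the all-D memory. Rule (1) is $b$-safe with $q=1-e^{-b}$, since $1-e^{-bx}\le bx$.

Let $\tau$ be the last round $t\ge1$ in which somebody cooperates, or $0$ if there is none. Let $L(l_1,l_2)$ be the supremum of $E\tau$ over all pairs of $b$-safe rules and all initial memories. Put
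$$\ell=l_1+l_2,\qquad r=b/q,\qquad \kappa(\vartheta)=\varepsilon e^{\vartheta}+q e^{-(r-1)\vartheta}.$$
The function $\kappa$ is convex, with $\kappa(0)=1$ and $\kappa'(0)=1-b$. For $b>1$ the equation
$$\kappa(\theta)=1 \tag{2}$$
therefore has a unique positive root. This is the Lundberg exponent of ruin theory [7] for steps $1-r\xi$, with $\xi$ Bernoulli($q$). With $\tilde q=qe^{-(r-1)\theta}$ we have $1-r\tilde q=\kappa'(\theta)>0$.

Below, $c$ and $K$ denote positive constants that depend only on $b$ and $q$ and may change from line to line.

**Theorem 1.** *Let $b>1$.*

*(a) For all $l_1,l_2\ge1$, $\;L(l_1,l_2)\le K e^{\theta\ell}/\ell$.*

*(b) Suppose that $r$ is an integer and $\min(l_1,l_2)\ge K\ln\ell$. The rule*
$$\text{attempt C if and only if, for some }1\le m\le l_i,\text{ the oldest }m\text{ stored moves contain at least }m/r\text{ C's} \tag{3}$$
*is $b$-safe. If both players use it and start from all-C memories, then $E\tau\ge c\,e^{\theta\ell}/\ell$.*

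*(c) For every $r$, $\;\ln L(l_1,l_2)=(\theta+o(1))\,\ell$ as $\min(l_1,l_2)\to\infty$.*

For example, let $r=2$ and $q>1/2$. Rule (3) then attempts C whenever C's make up at least half of some oldest segment. The optimal lifetime at equal memories $l$ is of order $(q/\varepsilon)^{2l}/l$.

A $b$-safe rule is also $b'$-safe for $b'>b$, and $\theta\to0$ as $b\downarrow1$. Hence (a) gives $\ln L=o(\ell)$ for $b\le1$: no safe rule lowers the critical point below $1$.

Safety will be used in the following form.

**Lemma 1.** *If player $i$ is $b$-safe, then along every history and for all $-l_i\le s<t$,*
$$\sum_{u=s+l_i+1}^{t}a^i_u\le r\sum_{u=s+1}^{t}X^j_u .$$

*Proof.* Repeat the word $X^j_{s+1}\dots X^j_t$ periodically. The windows read in rounds $s+l_i+1,\dots,t$ occur at distinct positions of one period. The other positions contribute nonnegative terms. ∎

Suppose that the two memories contain $n$ C's in total. Along the all-D continuation, Lemma 1 bounds the sum of all future $a^i_u$ by $rn$. Since $1-qa\ge\varepsilon^a$ for $0\le a\le1$,
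$$P(\text{nobody cooperates again})\ge\varepsilon^{rn}. \tag{4}$$

### A. Upper bound

We prove Theorem 1(a). Assume $l_1\le l_2$, and let $S$ be the total number of C's in rounds $t\ge1$. The main step is to find $K_0$ such that, from any initial memories,
$$P(S\le K_0\ell)\ge c\,\ell^2e^{-\theta\ell}. \tag{5}$$
We give each player a run of bad luck, using the exponential change of measure of ruin theory, and sum over the two starting times.

Realise the game with independent uniform variables $U^i_t$, so that $X^i_t=\mathbf 1\{U^i_t<qa^i_t\}$. Let $m=\lfloor l_2/2\rfloor$, and fix integers $s_1\in[0,m]$ and $s_2\in[m,2m]$. The intervals
$$F_1=(s_1,\,s_2+l_1],\qquad F_2=(s_2,\,s_1+l_2]$$
have total length $\ell$. Define $\bar a^i_t$ to be $0$ for $t\le s_i$, to be $1$ on $F_i$, and to be $a^i_t$ afterwards. Put $\bar X^i_t=\mathbf 1\{U^i_t<q\bar a^i_t\}$, so that $\bar X^i_t\ge X^i_t$ for $t>s_i$. Lemma 1, applied to player $i$ with $s=s_j$, gives for every $t$
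$$\sum_{u\le t}(\bar a^1_u+\bar a^2_u)\le \ell+r\sum_{u\le t}(\bar X^1_u+\bar X^2_u). \tag{6}$$

Equation (2) says that $q(1-e^{-r\theta})=1-e^{-\theta}$. Therefore
$$M_t=\prod_{u\le t}\prod_{i}\frac{e^{-r\theta\bar X^i_u}}{1-\bar a^i_u(1-e^{-\theta})}$$
is a martingale. By convexity each denominator is at least $e^{-\theta\bar a^i_u}$, so (6) gives $M_t\le e^{\theta\ell}$. Let $Q$ be the probability measure with density $M_\infty$. Then $P\ge e^{-\theta\ell}Q$.

Under $Q$, the conditional probability that $\bar X^i_t=1$ is at most $\tilde q\,\bar a^i_t$, with equality when $\bar a^i_t=1$. Taking expectations in (6) gives
$$E_Q\sum_{u,i}\bar X^i_u\le\frac{\tilde q\,\ell}{1-r\tilde q},\qquad\text{and hence}\qquad E_QS\le K\ell .$$

Now put $\xi^i_t=\mathbf 1\{U^i_t<q\}$ and $Z^i_t=\sum_{u\le t}(1-r\xi^i_u)$. Let $E_{s_1,s_2}$ be the event that $Z^1$ has its strict minimum over $[0,m]$ at $s_1$, and $Z^2$ has its strict minimum over $[m,2m]$ at $s_2$. These events are disjoint.

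We have $(s_1,m]\subset F_1$ and $(s_2,2m]\subset F_2$. So under $Q$ the relevant $\xi^i_t$ are independent, with mean $q$ up to $s_i$ and mean $\tilde q$ afterwards. Seen from $s_i$, the walk $Z^i$ has drift $b-1>0$ backwards and drift $1-r\tilde q>0$ forwards. A random walk with positive drift stays strictly positive forever with positive probability. Thus $Q(E_{s_1,s_2})\ge c$.

For large $K_0$, Markov's inequality now gives
$$P(E_{s_1,s_2},\ S\le K_0\ell)\ge \tfrac c2\, e^{-\theta\ell}.$$
Summing over the $(m+1)^2\ge\ell^2/16$ pairs proves (5).

To finish, divide time into blocks of $l_2$ rounds. After a block with no C, nobody cooperates again. So $\tau$ is at most $l_2$ times the number of blocks containing a C. Choose $\delta$ with $\varepsilon^{-r\delta}=e^{\theta/2}$. Call a block *dense* if it contains at least $\delta\ell$ C's, and *sparse* if it contains fewer, but at least one.

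On any trajectory, at most $K_0/\delta+1$ dense blocks are followed by at most $K_0\ell$ further C's. By (5) and the Markov property, the expected number of dense blocks is at most $K\ell^{-2}e^{\theta\ell}$. At most one sparse block is followed by no C. By (4), the expected number of sparse blocks is at most $e^{\theta\ell/2}$. This proves (a). ∎

### B. Late repayment

Suppose that after each round $s$ a player receives an integer number $g_s\ge0$ of tokens, determined by the opponent's moves. Fix a horizon $h$. The player uses the tokens to *book* the $g_s$ latest unbooked rounds in $(s,s+h]$, and discards any tokens left over. It attempts C exactly in the booked rounds. The bookings need not be remembered:

**Lemma 2.** *Round $t$ is booked if and only if $g_{t-h}+\dots+g_{t-h+m-1}\ge m$ for some $1\le m\le h$.*

*Proof.* Tokens received before round $t-h$ book only rounds before $t$. While $t$ is unbooked, every token received in $[t-h,s]$, with $s<t$, books one of the $s+h-t$ rounds in $(t,s+h]$. So $t$ is booked once there are more tokens than that. Conversely, when $t$ is booked after round $s$, all of $[t,s+h]$ has been booked by these tokens. ∎

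For integer $r$, the choice $g_s=rX^j_s$ and $h=l_i$ gives rule (3). Other tokens are used in Sec. II D. In both cases:

- $g_s\le\lceil r\rceil$;
- $g_s\ge1$ after an all-C history;
- along a periodic sequence, the mean of $g_s$ is at most $r$ times the frequency of C.

Every attempt uses a token, so the last property makes the rule $b$-safe.

Let both players follow this procedure, with horizons $h_i\le l_i$, from an all-C history. Write $g^j_s$ for the tokens created by the moves of $j$. Let $B_i(s)$ be the number of rounds in $(s,s+h_i]$ that player $i$ has booked at the end of round $s$. Then
$$B_i(0)=h_i,\qquad B_i(s)=\min\{h_i,\ B_i(s-1)-a^i_s+g^j_s\}. \tag{7}$$
Call $s$ *full* for $i$ if $B_i(s)=h_i$.

Fix $\delta\ge0$ with $\delta\ell<h_1+h_2$, and let $t_1$ be the first round with $B_1+B_2\le\delta\ell$. It is almost surely finite. At time $t_1-1$ some later round is booked, and a safe rule attempts C only if its memory contains a C. Hence $\tau\ge t_1-\ell$.

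We describe how the game reaches $t_1$. An *inner gap* of player $i$ is an interval $(s,s']$ between consecutive full times in $[0,t_1]$, with $s'-s>h_i$. The *final gap* is $(\sigma_i,t_1]$, where $\sigma_i\le t_1$ is the last full time.

Let $t_0$ be the last time in $[0,t_1]$ that lies in no gap of either player. Let $J_i$ be the union of the gaps of $i$ after $t_0$, so that $J_1\cup J_2=(t_0,t_1]$. Let $n$ be the total number of inner gaps in $J_1$ and $J_2$. Call a move of player $j$ *counted* if its round lies in the opponent's set $J_i$, and put
$$A=\sum_{J_1}a^2_t+\sum_{J_2}a^1_t,\qquad G=\sum_{J_1}g^2_t+\sum_{J_2}g^1_t .$$

**Lemma 3.** *Every round of $(t_0,t_1]$ in which somebody attempts C contains a counted attempt. So does every round that lies in exactly one of $J_1,J_2$. Moreover,*
$$A-G\ge h_1+h_2-\delta\ell-rn. \tag{8}$$

*Proof.* If $a^i_t=0$, then no time in $[t-h_i,t-1]$ is full for $i$, so $t$ lies in a gap of $i$. Thus $a^2_t=1$ on $J_1\setminus J_2$, and $a^1_t=1$ on $J_2\setminus J_1$. On $J_1\cap J_2$ both moves are counted. This proves the first two claims, and also
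$$A\ge\sum_{J_1}a^1_t+\sum_{J_2}a^2_t .$$
Tokens are discarded only at full times. By (7), the sum of $a^i_t-g^j_t$ over the final gap of $i$ equals $h_i-B_i(t_1)$. Over an inner gap it is at least $1-\lceil r\rceil\ge-r$. Adding these sums gives (8). ∎

The lower bounds now follow by showing that each particular value of $t_0$ is very unlikely.

### C. Integer ratio

We prove Theorem 1(b). Take $\delta=0$, $h_i=l_i$ and $h=\min(l_1,l_2)$. The hypothesis forces $\ell$ to be large. Put $\vartheta=\theta-1/\ell$ and $q'=qe^{-(r-1)\vartheta}/\kappa(\vartheta)$. Since $\kappa'(\theta)>0$,
$$\kappa(\vartheta)\le e^{-c/\ell},\qquad rq'\le1-c .$$

A *description* lists $t_0$, the inner gaps after $t_0$, and $\sigma_1,\sigma_2$. Fix one, put $T=\max(\sigma_1,\sigma_2)-t_0$, and let $E$ be the event that it is correct. With the final gaps extended to infinity, the description specifies a deterministic set of counted moves. Let $Q$ be the law of the game in which counted attempts succeed with probability $q'$ instead of $q$.

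On $E$, the likelihood ratio $dQ/dP$ up to round $t_1$ equals $\kappa(\vartheta)^{-A}e^{\vartheta(A-G)}$. By (8), it is at least $e^{cA/\ell}\,e^{\theta\ell-1-r\theta n}$. Before $t_1$, some round among the next $\ell$ is always booked, so Lemma 3 gives $A\ge\lfloor T/\ell\rfloor$. If $n=0$, it gives the stronger bound $A\ge T$.

An inner gap $(s,s']$ of player $i$ ends at a full time. All $l_i$ rounds booked at that time were booked by tokens received after $s'-l_i$. Hence
$$r\sum_{s'-l_i<t\le s'}X^j_t\ge l_i .$$
These moves are counted, and different inner gaps use different moves. Under $Q$ they are dominated by independent Bernoulli($q'$) variables. Hoeffding's inequality gives $Q(E)\le e^{-cnh}$.

Put $z=\ell^{-4}$. If the constant in the hypothesis $h\ge K\ln\ell$ is large enough, then $e^{r\theta-ch}\le z^4$. We obtain
$$P(E)\le Ke^{-\theta\ell}\times\begin{cases}e^{-cT/\ell},&n=0,\\ e^{-cT/\ell^2}z^{2n+2},&n\ge1.\end{cases}$$

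Given $t_0$ and $T$, there are at most two descriptions with $n=0$. For general $n$, a description is determined by the left and right endpoints of each player's gaps, omitting $t_1$. These are $2n+2$ points chosen from four copies of $[t_0,t_0+T]$. Therefore, for every $t$,
$$P(t_0=t)\le Ke^{-\theta\ell}\sum_{T\ge0}\Big[e^{-cT/\ell}+e^{-cT/\ell^2}\big((1+z)^{4T+4}-1\big)\Big]\le Ke^{-\theta\ell}(\ell+z\ell^4).$$
The last expression is at most $K\ell e^{-\theta\ell}$. So $t_0\ge c\,e^{\theta\ell}/\ell$ with probability at least $1/2$. Since $\tau\ge t_0-\ell$, this proves (b). ∎

### D. Arbitrary ratio

We prove the lower bound in Theorem 1(c). When $r$ is not an integer, the tokens must be rounded, and the player has no clock or counter to help. We let the opponent's own sequence supply the reference points, using a variant of Krieger's marker construction [8].

Fix integers $k\ge N\ge1$. In a two-sided binary sequence $x$, call $s$ a *marker* if the word $x_{s-k}\dots x_{s+k}$ is lexicographically no larger than each word of the same length centred within distance $N$ of $s$. From any other position one can move by at most $N$ to a strictly smaller word. Thus every position is within $N2^{2k+1}$ of a marker.

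Consecutive markers $s<s'$ delimit *segments* $(s,s']$. Give the $m$-th C of each segment the value
$$v=\lfloor rm\rfloor-\lfloor r(m-1)\rfloor\ge1,$$
and give every D the value $0$. The value $v_s$ depends only on $x_{s-W},\dots,x_{s+W}$, for some constant $W=W(N,k)$. Set $g_s=v_{s-W}$ and $h_i=l_i-2W$. By Lemma 2 this defines a rule of length $l_i$, and it has the three properties listed in Sec. II B. In this subsection, constants may also depend on the fixed auxiliary parameters.

For the analysis, divide time into fixed blocks of $k$ rounds. Call a block *periodic* for $x$ if the word in it has a period at most $N$. There are fewer than $2^{N+1}$ such words. If a segment $(s,s']$ has length at most $N$, the words centred at $s$ and $s'$ coincide. Then $x$ has period $s'-s$ on $[s-k,s'+k]$, so every block meeting the segment is periodic.

Put $\hat g_t=x_t$ in periodic blocks and $\hat g_t=rx_t$ elsewhere. For every interval $I$,
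$$\sum_I g_t\ge\sum_I\hat g_t-2|I|/N-K. \tag{9}$$
To see this, cut $I$ at the ends of blocks and segments. In periodic blocks $v_t\ge x_t$. Each other piece lies in a segment longer than $N$, so there are at most $2|I|/N+4$ such pieces. On each of them $\sum v_t\ge r\sum x_t-1$. Finally, the shift by $W$ changes the sum by a bounded amount.

Fix $0<\vartheta<\theta$ and $0<\delta<1/2$, and put $\rho=\max\{\kappa(\vartheta),q\}<1$. Choose $\eta>0$ with
$$(1+\vartheta)\eta<\tfrac\delta4\ln(1/\rho).$$
We choose $N$ large, then $k$ large, and then let $h=\min(h_1,h_2)\to\infty$.

Now let $T=t_1-t_0$, and define $\hat G$ like $G$, with $\hat g$ in place of $g$. We have $n\le2T/h$, so (8) and (9) give
$$A-\hat G\ge(1-\delta)\ell-\eta T-K. \tag{10}$$
At any time before $t_1$, more than $\delta\ell/2$ of the next $\ell$ rounds are booked by one of the players. Lemma 3 then gives
$$A\ge\delta(T-\ell)/2. \tag{11}$$

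A *description* now lists $t_0$, $T$ and the gaps. For each player it also lists the periodic blocks meeting $(t_0,t_1]$, with their contents. The left endpoints of one player's inner gaps are more than $h$ apart, and so are the right endpoints. Given $t_0$ and $T$, the number of descriptions is therefore at most
$$(T+1)^2\,(h+1)^{4(T/h+1)}\,2^{2(N+1)(T/k+2)}\le K\ell^4e^{\eta T}.$$

Fix a description. Let $M$ be the product, over its counted moves, of the following factors, where $a\in\{0,1\}$ is the attempt and $X$ the move:
$$\begin{cases}\rho^{-a}e^{\vartheta(a-rX)}&\text{outside that player's listed blocks},\\ \rho^{-a}e^{\vartheta(a-X)}\,\mathbf 1\{X\text{ has its listed value}\}&\text{inside them}.\end{cases}$$
If $a=0$, the factor is at most $1$. If $a=1$, its conditional mean is $\kappa(\vartheta)/\rho$, $q/\rho$ or $\varepsilon e^{\vartheta}/\rho$, and each of these is at most $1$. Hence $EM\le1$.

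When the description is correct, $M=\rho^{-A}e^{\vartheta(A-\hat G)}$. Markov's inequality, together with (10) and (11), yields
$$P(t_0=t)\le K\ell^4\rho^{-\delta\ell/2}e^{-\vartheta(1-\delta)\ell}\sum_{T\ge0}\rho^{\delta T/2}e^{(1+\vartheta)\eta T}.$$
The series converges by the choice of $\eta$. As in Sec. II C, it follows that
$$\liminf\frac{\ln L}{\ell}\ge\vartheta(1-\delta)-\frac\delta2\ln\frac1\rho .$$
Letting $\delta\downarrow0$ and then $\vartheta\uparrow\theta$, and using (a), proves (c). ∎

## III. Prisoner's Dilemma

Consider the donation form of the Prisoner's Dilemma, in which a C costs its player $1$ and gives the opponent $b$. By Lemma 1, a $b$-safe player has expected total payoff at least $-l_i$, against any opponent and over any number of rounds. An unsafe player loses at a positive rate against some periodic opponent. So the safe rules are exactly those that guarantee the long-run payoff of mutual defection.

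The lifetime also controls what the players gain. Suppose that every round containing a C has a larger joint payoff than mutual defection. The total surplus is then between two constant multiples of $S$. Since $\tau/\ell\le S\le2\tau$, the best expected surplus has the exponent $\theta$ of Theorem 1(c).

We next compare the optimum with *counting rules*, which depend only on the number of C's in the memory. For $b>1$, let $\gamma$ be the positive root of $\gamma=b(1-e^{-\gamma})$. Then $p=\gamma/b$ is the positive solution of $p=1-e^{-bp}$, the mean-value cooperation probability of [2].

**Theorem 2.** *Let $b>1$ and $l_1=l_2=l\to\infty$.*

*(a) Uniformly over pairs of $b$-safe counting rules,*
$$\ln E\tau\le\big(2(1-1/b)\ln(1/\varepsilon)+o(1)\big)\,l ,$$
*and $(1-1/b)\ln(1/\varepsilon)<\theta$.*

*(b) If both players use rule (1), then $\ln E\tau\le(\gamma+o(1))\,l$. With $q=1-e^{-b}$ we have $\gamma<\theta$.*

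The optimal exponent per unit of $l$ is $2\theta$, so for large $l$ the optimal lifetime exceeds the square of that of rule (1). At $b=2$ and $q=1-e^{-2}$, the exponent is at most $1.60$ for rule (1) and at most $2$ for any safe counting rule, while $2\theta\approx3.86$. For fixed $b$ and $q\to1$, equation (2) gives $\theta\sim\ln(1/\varepsilon)$. The fraction of the optimal exponent available to counting rules can therefore be arbitrarily small.

*Proof.* If $P(\tau\le T)\ge\pi$ from all initial memories, then $E\tau\le(T+l)/\pi$. We use this in both parts.

(a) Testing safety on sequences of period $l$ shows that a counting rule is at most $f(n/l)$, where $f(x)=\min(q,bx)$. By monotone coupling, we may assume that both players use $f$ and start from all-C memories.

We force the game along a time-reversed growth curve, the usual choice for such large fluctuations. Put
$$u(s)=q\min(1,e^{-\gamma s}),\qquad y(s)=\int_{s-1}^s u .$$
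The equation for $\gamma$ gives $f(y(s))=u(s-1)$ for all $s$.

Fix $T$. Under $Q$, let the moves in rounds $1\le t\le(T+1)l$ be independent, with means $u(t/l-1)$. The window frequency in round $(s+1)l$ converges in probability to $y(s)$, uniformly for $0\le s\le T$. In the first $l$ rounds it stays above $q/b$ with probability tending to one, so these rounds do not affect the likelihood ratio. By the law of large numbers, in $Q$-probability,
$$\frac1l\ln\frac{dQ}{dP}\to2\int_0^T H\big(u(s)\,\big|\,u(s-1)\big)\,ds .$$
Here $H(v|w)=\psi(v)-\psi(w)-(v-w)\psi'(w)\ge0$, with $\psi(x)=x\ln x+(1-x)\ln(1-x)$. Since $y'(s)=u(s)-u(s-1)$, the integral over $(0,\infty)$ equals
$$-\psi(q)+\int_0^q\psi'(f(y))\,dy=\Big(1-\frac1b\Big)\big(q\psi'(q)-\psi(q)\big)=\Big(1-\frac1b\Big)\ln\frac1\varepsilon .$$
At the end, the memories hold $2l(y(T)+o(1))$ C's. Apply (4), let $l\to\infty$, and then let $T\to\infty$. This proves the bound.

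For the strict inequality, put $\Lambda=\ln(1/\varepsilon)$ and $\vartheta=\Lambda-\Lambda/b$. Concavity gives $1-e^{-\Lambda/b}>q/b$, that is, $1/(e^{\Lambda/b}-1)<r-1$. Hence
$$\ln\frac{q}{1-e^{-\Lambda/b}}=\int_{\Lambda/b}^{\Lambda}\frac{dx}{e^x-1}<(r-1)\vartheta .$$
This says that $\kappa(\vartheta)<1$, so $\vartheta<\theta$.

(b) Let each C send a Poisson($b/l$) number of signals to each of the opponent's next $l$ rounds. Let a player cooperate when at least one signal arrives. This realises rule (1).

Allowing every signal to reproduce gives a dominating branching process with Poisson($b$) offspring. Its initial size is Poisson, with mean at most $b(l+1)$, and each generation takes at most $l$ rounds. Thus
$$P(\tau\le kl)\ge e^{-b(l+1)p_k},$$
where $p_k\downarrow p$ is the probability that one individual's line survives for $k$ generations. Letting $l\to\infty$ and then $k\to\infty$ proves the bound.

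If $r<2$, Hoeffding's lemma gives $\ln\kappa(\vartheta)\le-(b-1)\vartheta+r^2\vartheta^2/8$. So $\theta>2(b-1)$. Also $2(b-1)\ge\gamma$, because $b=\gamma/(1-e^{-\gamma})\ge1+\gamma/2$.

If $r\ge2$, use $e^{-\gamma}=1-p$ and the concavity bound $q(1-p)<1-e^{-b(1-p)}$. They give
$$e^{-\gamma}\kappa(\gamma)\le e^{-b}+q(1-p)^2<e^{-\gamma},$$
so again $\gamma<\theta$. ∎

Rule (1) satisfies more than $b$-safety. By Jensen's inequality, its long-run reply to an opponent with C-frequency $x$ is at most $1-e^{-bx}$. For large $b$, the exponent can still be nearly doubled while keeping this whole curve.

Fix $0<z<1$, and apply Theorem 1(c) with $q_z=1-e^{-bz}$ and $b_z=q_z/z$ in place of $q$ and $b$. The resulting rules reply with frequency at most $\min(q_z,b_zx)\le1-e^{-bx}$. For large $b$ we have $b_z>1$ and $\kappa(bz-1)<1$, so their exponent per unit of $l$ is at least $2(bz-1)$. Conversely, if two rules are bounded by $1-e^{-b}$, then $l$ rounds of mutual defection have probability at least $e^{-2bl}$. Among rules with this bound and this curve, the best exponent is therefore $(2-o(1))b$ as $b\to\infty$. For rule (1) it is less than $b$.

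Finally, consider the asymmetric game with one short memory.

**Proposition 3.** *If $b\min(b,ql_1)<1$ and $l_1$ is fixed, then $L(l_1,l_2)=O(l_2^2)$.*

*Proof.* Let $S_i$ count the C's of player $i$ in the first $t$ rounds. Lemma 1 gives $ES_i\le l_i+b\,ES_j$. The rule $\phi_1$ vanishes on the all-D memory, so it is at most $q$ times the number of stored C's. Hence also $ES_1\le l_1+ql_1ES_2$. Solving these inequalities and letting $t\to\infty$ gives $ES=O(\ell)$. The claim follows from $\tau\le\ell S$. ∎

For $l_1=1$ and $q=1-e^{-b}$, the condition reads $b(1-e^{-b})<1$, which holds for $b$ below approximately $1.35$. A shift of the transition, seen in the simulations of [2], thus occurs for every pair of safe rules. This also shows that Theorem 1(c) needs a condition on the shorter memory.

## IV. Conclusions

We have determined how long two safe players with long memories can sustain cooperation when each reacts only to the opponent's recent moves. For $b>1$, the optimal exponent is the root of (2), and it multiplies the total memory $l_1+l_2$. For integer $b/q$ the answer is sharp up to a constant factor. In that case, with equal memories, a mean lifetime $T$ requires total memory $(\ln T+\ln\ln T)/\theta+O(1)$, and this much suffices. Theorem 2 confirms the suggestion of [2] that trends are useful: no safe counting rule reaches the optimal exponent.

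Several questions remain open. For noninteger $b/q$ we have matched the exponent but not the prefactor. We have not found the optimal exponent when one memory stays bounded, nor, for finite $b$, when the whole curve $1-e^{-bx}$ is imposed. Our rules guarantee a payoff, but we do not claim that they form an equilibrium. It would also be interesting to know whether late repayment can emerge in the evolutionary tournaments proposed in [2].
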